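# Probabilistic Integration One State at a Time: A Short Proof of the Bayesian Monte Carlo Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayesian Monte Carlo estimates an integral by conditioning a Gaussian process on values of the integrand at random states. Briol, Oates, Girolami, Osborne and Sejdinovic proved that its worst-case error in a Sobolev space of order $\alpha>d/2$ is $O_P(n^{-\alpha/d+\epsilon})$, and deduced a rate of posterior contraction. We give a short, self-contained proof of this theorem, which also removes the $\epsilon$ from the error rate. The main step is to complete a square: one random state lowers the posterior variance, on average, at least as much as a known increase in an $L^2$ penalty. The proof needs no scattered data approximation, covering argument or concentration inequality. It extends to Markov chain states and to spaces of dominating mixed smoothness.

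## 1 Introduction

The purpose of this paper is to prove the main theorem of Briol et al. (2015), their Theorem 1, by elementary means.

**Context** Bayesian Quadrature (BQ; O'Hagan, 1991) returns a posterior distribution for the value of an integral. When the states are drawn independently from the integration measure, the method is called Bayesian Monte Carlo (BMC; Rasmussen and Ghahramani, 2002). The theorem of Briol et al. (2015) shows that BMC converges in Sobolev spaces at almost the rate of the best deterministic rule. Krieg and Sonnleitner (2024) later showed that independent states attain the rate $n^{-\alpha/d}$ exactly; see also Mahsereci and Karvonen (2026, Thm. 5.7). Both proofs measure the holes between the states and then use approximation theory to convert hole sizes into error bounds.

**Novel Contributions** Our main contribution is a proof that never examines the configuration of the states. We write the posterior variance as the maximum of a quadratic functional and remove the states one at a time, replacing each by an increment of a penalty $\lambda\Pi[f^2]$. When no states remain, the maximum is at most $1/\lambda$. Smoothness enters only through the scaled Sobolev inequality, which we also prove.

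The argument yields both assertions of the theorem, with the sharp error rate. It also covers the Markov chain form of the theorem in the journal version (Briol et al., 2019), and gives a bound for mixed smoothness. The sharp rate for independent states is known, as noted above. The rates in the two extensions are new to our knowledge.

**Outline** Sec. 2 fixes notation and reviews earlier proofs. Sec. 3 contains the whole proof of the main theorem and states the extensions, which are proved in Appendix A. Sec. 4 concludes.

## 2 Background

### 2.1 Set-up and Notation

Let $\Pi$ be a probability measure on $\mathcal X$, and write $\Pi[f]=\int f\,\mathrm d\Pi$ and $\|f\|_2^2=\Pi[f^2]$. Let $\mathcal H$ be a separable reproducing kernel Hilbert space (RKHS) of real measurable functions on $\mathcal X$, with bounded kernel $k$. Then $\Pi$ is a bounded functional on $\mathcal H$, and we denote its representer, the *kernel mean*, by $\mu$. Expectation over the random states is written $\mathbb E_X$.

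For $\mathcal X=[0,1]^d$ and an integer $\alpha>d/2$, the *Sobolev space* $\mathcal H_\alpha$ consists of the continuous functions with
$$\|f\|_{\mathcal H_\alpha}^2:=\sum_{u_1+\dots+u_d\le\alpha}\|\partial^{\boldsymbol u}f\|_{L^2}^2<\infty .$$
Derivatives are weak, and $L^2$ refers to Lebesgue measure. Summing instead over $\max_i u_i\le\alpha$ defines, for any integer $\alpha\ge1$, the space $\mathcal S_\alpha$ of *dominating mixed smoothness*. The symbol $\lesssim$ hides a constant that depends only on $d$, $\alpha$ and $\mathcal H$.

### 2.2 Bayesian Quadrature

Given states $\boldsymbol x_1,\dots,\boldsymbol x_n$, put $K_{ij}=k(\boldsymbol x_i,\boldsymbol x_j)$ and $z_i=\mu(\boldsymbol x_i)$, and let $\boldsymbol w$ solve $\boldsymbol K\boldsymbol w=\boldsymbol z$. Under a centred Gaussian process prior with covariance $k$, the posterior for the integral given $\mathcal D=\{\boldsymbol x_i,f(\boldsymbol x_i)\}_{i=1}^n$ is $\mathcal N(\hat\Pi[f],e_n^2)$, where
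$$\hat\Pi[f]=\sum_{i=1}^n w_if(\boldsymbol x_i),\qquad e_n^2=\Pi[\mu]-\boldsymbol w^T\boldsymbol z .$$
We write $\mathbb P[I_D^c|\mathcal D]$ for the posterior mass outside $I_D=(\Pi[f]-D,\Pi[f]+D)$. The *worst-case error* is $\|\hat\Pi-\Pi\|_{\rm op}=\sup_{\|f\|_{\mathcal H}\le1}|\hat\Pi[f]-\Pi[f]|$.

Define the closed subspaces
$$V_j=\{f\in\mathcal H: f(\boldsymbol x_1)=\dots=f(\boldsymbol x_j)=0\},\qquad V_0=\mathcal H .$$
The equations $\boldsymbol K\boldsymbol w=\boldsymbol z$ are the normal equations for projecting $\mu$ onto the span of the $k(\cdot,\boldsymbol x_i)$. Hence the residual $r=\mu-\sum_iw_ik(\cdot,\boldsymbol x_i)$, which represents $\Pi-\hat\Pi$, lies in $V_n$ and has norm $e_n$. For $f\in V_n$ we have $2\Pi[f]-\|f\|_{\mathcal H}^2=\|r\|_{\mathcal H}^2-\|f-r\|_{\mathcal H}^2$. This gives the standard identities
$$e_n^2=\|\hat\Pi-\Pi\|_{\rm op}^2=\max_{f\in V_n}\big\{2\Pi[f]-\|f\|_{\mathcal H}^2\big\}.\tag{1}$$

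### 2.3 Existing Proof Techniques

Briol et al. (2015) bound $e_n$ by a power of the fill distance, using the theorem of Narcowich et al. (2005) on Sobolev functions with scattered zeros. That theorem rests on local polynomial reproduction and local polynomial approximation. They then estimate the moments of the fill distance by a covering argument. Krieg and Sonnleitner (2024) obtain the sharp rate by applying polynomial reproduction on cubes whose sizes adapt to the states. A different route is due to Bach (2017), who combines a bound on leverage scores with a Bernstein inequality for random operators and loses a logarithm. Assumption (A1) below is a uniform leverage bound of this kind. We show that it gives the sharp rate without any concentration inequality.

Several earlier ideas are close to ours.

- Sollich (1998) and Sollich and Halees (2002) add one observation at a time and introduce an auxiliary offset in the posterior precision, in order to approximate learning curves. Lemma 1 can be read as a rigorous, one-sided counterpart of their approximation.
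- Epperly and Moreno (2023), following Chen et al. (2023), bound quadrature error through a one-step recurrence for the expected residual kernel. Their states are sampled adaptively, by randomly pivoted Cholesky, and their Sobolev bound contains a logarithm. Epperly (2026) and Fang et al. (2026) give later analyses of that sampler.
- Moving a resolvent parameter at each rank-one update is the barrier method of Batson et al. (2012), used for independent samples by Srivastava and Vershynin (2013).
- Averaging the gain from one random linear constraint is the key step in the analysis of the randomised Kaczmarz method (Strohmer and Vershynin, 2009).

## 3 Methods

### 3.1 Proof Techniques for Consistency and Contraction

For $\lambda\ge0$ define
$$Q_\lambda(f)=\|f\|_{\mathcal H}^2+\lambda\|f\|_2^2,\qquad F_j(\lambda)=\max_{f\in V_j}\big\{2\Pi[f]-Q_\lambda(f)\big\}.$$
The maximum exists because $Q_\lambda$ is the square of an equivalent Hilbert norm on $\mathcal H$.[^1] The function $F_j$ is non-increasing in $\lambda$. By Eqn. 1 and the pointwise inequality $2f-\lambda f^2\le1/\lambda$,
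$$F_n(0)=e_n^2,\qquad F_0(\lambda)\le1/\lambda\quad(\lambda>0).\tag{2}$$
We pass from the first of these quantities to the second under one assumption:

**(A1)** There are $p>1$ and $0<c\le1$ such that, with $s(\lambda):=c(1+\lambda)^{1-1/p}$,
$$s(\lambda)f(\boldsymbol x)^2\le Q_\lambda(f)\qquad\text{for all }\lambda\ge0,\ \boldsymbol x\in\mathcal X,\ f\in\mathcal H .$$

**Lemma 1** (Exchanging a state for a penalty)**.** *Assume (A1), and let the states be independent draws from $\Pi$. Then for all $j\ge0$ and $\lambda\ge0$,*
$$\mathbb E_XF_{j+1}(\lambda)\le\mathbb E_XF_j\big(\lambda+s(\lambda)\big).$$

*Proof.* Fix $\boldsymbol x_1,\dots,\boldsymbol x_j$, and let $g\in V_j$ represent $\Pi$ on $V_j$ in the inner product of $Q_\lambda$. Completing the square gives
$$2\Pi[f]-Q_\lambda(f)=F_j(\lambda)-Q_\lambda(f-g)\qquad(f\in V_j).$$
If $f\in V_{j+1}$ then $f(\boldsymbol x_{j+1})=0$, so (A1) gives $Q_\lambda(f-g)\ge s(\lambda)g(\boldsymbol x_{j+1})^2$. Therefore
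$$F_{j+1}(\lambda)\le F_j(\lambda)-s(\lambda)g(\boldsymbol x_{j+1})^2.\tag{3}$$
Since $g$ does not depend on $\boldsymbol x_{j+1}$, the average of the right-hand side over $\boldsymbol x_{j+1}\sim\Pi$ is
$$F_j(\lambda)-s(\lambda)\|g\|_2^2=2\Pi[g]-Q_{\lambda+s(\lambda)}(g)\le F_j\big(\lambda+s(\lambda)\big).$$
Now average over $\boldsymbol x_1,\dots,\boldsymbol x_j$. □

**Lemma 2** (Variance bound)**.** *In the setting of Lemma 1, $\mathbb E_Xe_n^2\le(bn)^{-p}$ for all $n\ge1$, where $b=c/(p2^{p-1})$.*

*Proof.* Put $\lambda_i=(bi)^p$. Since $b\le1$, we have $b(i+1)\le1+bi\le2(1+\lambda_i)^{1/p}$. By the mean value theorem,
$$\lambda_{i+1}-\lambda_i\le pb\,\big(b(i+1)\big)^{p-1}\le s(\lambda_i).$$
Lemma 1, monotonicity in $\lambda$ and Eqn. 2 now give
$$\mathbb E_Xe_n^2=\mathbb E_XF_n(\lambda_0)\le\mathbb E_XF_{n-1}(\lambda_1)\le\dots\le F_0(\lambda_n)\le1/\lambda_n.\qquad\square$$

In a Sobolev space, (A1) is the classical embedding into bounded functions with its dependence on scale retained. We include a standard finite-difference proof, so that the argument uses nothing about $\mathcal H_\alpha$ beyond the density of smooth functions.

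**Lemma 3** (Scaled Sobolev inequality)**.** *Let $\alpha>d/2$ be an integer. For $f\in\mathcal H_\alpha$, $\boldsymbol x\in[0,1]^d$ and $0<h\le1$,*
$$|f(\boldsymbol x)|\lesssim h^{-d/2}\|f\|_{L^2}+h^{\alpha-d/2}\|f\|_{\mathcal H_\alpha}.$$

*Proof.* First let $f$ be smooth on the closed cube. After reflecting coordinates we may assume $\boldsymbol x\in[0,\frac12]^d$. Let $\boldsymbol y$ be uniform on $[0,h/(2\alpha)]^d$. For $0<t\le\alpha$, the point $\boldsymbol x+t\boldsymbol y$ lies in the unit cube and has density at most $(2\alpha/(th))^d$. Thus, for any $\phi\in L^2$, the root mean square of $\phi(\boldsymbol x+t\boldsymbol y)$ is $\lesssim(th)^{-d/2}\|\phi\|_{L^2}$.

Applying the fundamental theorem of calculus $\alpha$ times gives
$$\sum_{i=0}^\alpha(-1)^{\alpha-i}\binom\alpha if(\boldsymbol x+i\boldsymbol y)=\int_{[0,1]^\alpha}\big((\boldsymbol y\cdot\nabla)^\alpha f\big)\big(\boldsymbol x+(t_1+\dots+t_\alpha)\boldsymbol y\big)\,\mathrm d\boldsymbol t ,$$
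and $|(\boldsymbol y\cdot\nabla)^\alpha f|\lesssim h^\alpha\sum_{u_1+\dots+u_d=\alpha}|\partial^{\boldsymbol u}f|$. Isolate the term $i=0$ and take root mean squares over $\boldsymbol y$. By Minkowski's inequality,
$$|f(\boldsymbol x)|\lesssim h^{-d/2}\|f\|_{L^2}+h^{\alpha-d/2}\|f\|_{\mathcal H_\alpha}\int_{[0,1]^\alpha}(t_1+\dots+t_\alpha)^{-d/2}\,\mathrm d\boldsymbol t .$$
The last integrand is at most $\prod_it_i^{-d/(2\alpha)}$, which is integrable because $\alpha>d/2$.

For general $f$, take smooth functions converging to $f$ in $\mathcal H_\alpha$. By the inequality just proved they converge uniformly, so the inequality passes to the limit. □

### 3.2 Theoretical Results

#### 3.2.1 Bayesian Monte Carlo

**Theorem 1** (BMC in $\mathcal H_\alpha$)**.** *Let $\Pi$ be uniform on $[0,1]^d$, and let $\mathcal H$ be norm-equivalent to $\mathcal H_\alpha$ for an integer $\alpha>d/2$. If the states are independent draws from $\Pi$, then*
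$$\mathbb E_X\|\hat\Pi-\Pi\|_{\rm op}^2=O(n^{-2\alpha/d}),\qquad\text{and hence}\qquad\|\hat\Pi-\Pi\|_{\rm op}=O_P(n^{-\alpha/d}).\tag{4}$$
*Moreover, for every $f\in\mathcal H$ and all $D,C,\epsilon>0$,*
$$\mathbb P[I_D^c|\mathcal D]=o_P\big(\exp(-Cn^{2\alpha/d-\epsilon})\big).\tag{5}$$

*Proof.* Put $p=2\alpha/d>1$. Squaring Lemma 3 with $h=(1+\lambda)^{-1/(2\alpha)}$ gives
$$(1+\lambda)^{1-1/p}f(\boldsymbol x)^2\lesssim(1+\lambda)\|f\|_{L^2}^2+\|f\|_{\mathcal H_\alpha}^2\lesssim Q_\lambda(f).\tag{6}$$
This is (A1), so Eqn. 4 follows from Lemma 2 and Markov's inequality.

For Eqn. 5 it suffices to take $\epsilon<p$. By Markov's inequality, the event $e_n^2\le n^{-p+\epsilon/2}$ has probability tending to one. On this event, for large $n$, the posterior mean is within $e_n\|f\|_{\mathcal H}\le D/2$ of $\Pi[f]$. The posterior is Gaussian with variance $e_n^2$, so
$$\mathbb P[I_D^c|\mathcal D]\le2\exp\big(-D^2n^{p-\epsilon/2}/8\big)=o\big(\exp(-Cn^{p-\epsilon})\big).\qquad\square$$

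**Remark 1.** *Theorem 1 contains Theorem 1 of Briol et al. (2015), which has the error rate $n^{-\alpha/d+\epsilon}$ and the constant $C=D^2/2$. No choice of $n$ states gives a worst-case error of smaller order than $n^{-\alpha/d}$ (Novak, 1988).*

#### 3.2.2 Bayesian Markov Chain Monte Carlo

Independence was used only to average Eqn. 3, and a lower bound on the conditional law of the next state serves equally well. This gives Theorem 1 of Briol et al. (2019), again with no $\epsilon$ in the error rate.

**Theorem 2** (BMCMC in $\mathcal H_\alpha$)**.** *Let $\Pi$ have a Lebesgue density $\pi$ on $[0,1]^d$ with $\inf\pi>0$. Let $\mathcal H$ be continuously embedded in $\mathcal H_\alpha$ for an integer $\alpha>d/2$. If the states form a uniformly ergodic Markov chain that is reversible with respect to $\Pi$, with any initial law, then Eqns. 4 and 5 hold.*

#### 3.2.3 Dominating Mixed Smoothness

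To treat another function space, one only has to verify (A1).

**Theorem 3** (BMC in $\mathcal S_\alpha$)**.** *Let $\Pi$ be uniform on $[0,1]^d$, and let $\mathcal H$ be norm-equivalent to $\mathcal S_\alpha$ for an integer $\alpha\ge1$. If the states are independent draws from $\Pi$, then for $n\ge3$,*
$$\big(\mathbb E_X\|\hat\Pi-\Pi\|_{\rm op}^2\big)^{1/2}\lesssim n^{-\alpha}(\log n)^{\alpha(d-1)}.$$

**Remark 2.** *For independent uniform states in the periodic space, Kämmerer et al. (2021, Cor. 8.6) obtained the order $n^{-\alpha}(\log n)^{\alpha d}$ with high probability. Neumayer et al. (2026) obtain that order with positive weights, and reach the logarithmic exponent $\alpha(d-1)$ by subsampling a larger set of states. Theorem 3 reaches this exponent in mean square without subsampling.*

## 4 Conclusion

Convergence and contraction of BMC follow from the Sobolev inequality and a one-step comparison of two quadratic maximisation problems. The method has three limitations.

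- It requires random states. It does not address the results of Briol et al. (2015) on digital nets, which are transferred from existing Quasi Monte Carlo bounds.
- It uses Hilbert space structure. The geometric approach of Krieg and Sonnleitner (2024) also covers Sobolev spaces built on $L^q$, and characterises the quality of each individual point set.
- We do not know whether the logarithmic exponent in Theorem 3 is sharp for independent states.

## A Proofs of the Extensions

*Proof of Thm. 2.* Since $\|f\|_{L^2}^2\le\|f\|_2^2/\inf\pi$, Eqn. 6 holds with a constant that also depends on $\pi$. So (A1) holds with $p=2\alpha/d$.

Let $P$ be the transition kernel. By uniform ergodicity there is an $m$ such that $|P^m(\boldsymbol x,A)-\Pi(A)|\le\frac14$ for all $\boldsymbol x$ and all measurable $A$. Fix $\boldsymbol x$. The minimum of the measures $P^m(\boldsymbol x,\cdot)$ and $\Pi$ has a density $\phi$ with respect to $\Pi$, with $0\le\phi\le1$ and $\Pi[\phi]\ge\frac34$. Hence $P^m\phi\ge\Pi[\phi]-\frac14\ge\frac12$ everywhere. By reversibility,
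$$P^{2m}(\boldsymbol x,A)\ge\int\phi\,P^m1_A\,\mathrm d\Pi=\int_AP^m\phi\,\mathrm d\Pi\ge\tfrac12\Pi(A).$$

Consider the thinned states $\boldsymbol x_{1+2mj}$ for $1\le j\le N=\lfloor(n-1)/(2m)\rfloor$. Conditionally on its predecessors, each has a law that dominates $\Pi/2$. For these states, the conditional mean of the squared term in Eqn. 3 is therefore at least $\|g\|_2^2/2$. So Lemmas 1 and 2 hold for them with $c/2$ in place of $c$.

By Eqn. 1, restoring the other states cannot increase the error. Thus $\mathbb E_Xe_n^2\le(bN/2)^{-p}=O(n^{-p})$ for $n>2m$. Eqns. 4 and 5 follow as in Theorem 1. □

*Proof of Thm. 3.* There is a linear extension operator from $[0,1]$ to $\mathbb R$ that is bounded both in $L^2$ and in the Sobolev norm of order $\alpha$ (Stein, 1970, Ch. VI, Thm. 5). The space $\mathcal S_\alpha$ is the Hilbert tensor product of $d$ univariate Sobolev spaces. Applying the operator in each coordinate therefore extends $f\in\mathcal H$ to a function on $\mathbb R^d$ whose Fourier transform $\hat f$ satisfies, for all $\lambda\ge0$,
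$$\int(W+\lambda)|\hat f|^2\,\mathrm d\boldsymbol\xi\lesssim Q_\lambda(f),\qquad W(\boldsymbol\xi)=\prod_{i=1}^d(1+\xi_i^2)^\alpha .$$
By Fourier inversion and Cauchy–Schwarz, $f(\boldsymbol x)^2\lesssim Q_\lambda(f)\int(W+\lambda)^{-1}\,\mathrm d\boldsymbol\xi$.

Let $0<\eta\le\frac14$, and define $p\in(1,2\alpha)$ by $1/p=1/(2\alpha)+\eta$. Put $U=\prod_{i\ge2}(1+\xi_i^2)^\alpha\ge1$, so that $W\ge U\xi_1^{2\alpha}+U$. Rescaling $\xi_1$ gives
$$\int_{\mathbb R}\frac{\mathrm d\xi_1}{W+\lambda}\lesssim U^{-1/(2\alpha)}(U+\lambda)^{1/(2\alpha)-1}\le U^{-1/(2\alpha)-\eta}(1+\lambda)^{1/p-1}.$$
Each of the other $d-1$ variables contributes a factor $\int_{\mathbb R}(1+\xi^2)^{-1/2-\alpha\eta}\,\mathrm d\xi\lesssim1/\eta$. Hence (A1) holds with this $p$ and with $c=c_0\eta^{d-1}$, where $c_0\in(0,1]$ does not depend on $\eta$.

Since $p<2\alpha$ and $2\alpha-p=2\alpha p\eta\le4\alpha^2\eta$, Lemma 2 yields
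$$\mathbb E_Xe_n^2\lesssim\eta^{-2\alpha(d-1)}\,n^{-2\alpha+4\alpha^2\eta}.$$
Take $\eta=1/(4\log n)$. □

[^1]: $F_j(\lambda)$ is measurable in the states. By the projection argument of Sec. 2.2 in the norm $Q_\lambda^{1/2}$, it equals $\inf_{\boldsymbol w}\sup_f\{2\Pi[f]-2\sum_{i\le j}w_if(\boldsymbol x_i)-Q_\lambda(f)\}$, and both $\boldsymbol w$ and $f$ may be restricted to countable dense sets.
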